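\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x_{\rm LS}}
\newcommand{\tA}{\tilde A}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Note on How Much Noise Can Speed Up\\ the Randomized Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz (RK) algorithm solves a consistent system $Ax=b$ to relative mean squared error $\tau$ in about $R\log(1/\tau)$ iterations, where $R=\|A^\dagger\|^2\|A\|_F^2$. Bergou, Boucherouite, Dutta, Li, and Ma suggested speeding it up by adding noise to $A$ on purpose and later switching back. We determine how much such noise can achieve when it may depend on $A$ but not on $b$. Raising the small singular values, as in their example, cannot remove the factor $R$. With the best noise, switching back costs $\sqrt{R/\tau}$ iterations in the worst case, up to a logarithm and a dimension factor. Our main result is that successive noises can cancel each other's convergence horizons. For every $A$, there are $p$ perturbations on which RK, run on each in turn, converges linearly to the exact solution with $R^{1/p}$ in place of $R$. In dimension $n\ge 8^p$, no choice of $p$ perturbations, of any size or structure, gives a better worst-case exponent. The number of perturbations needed to make the dependence on $R$ logarithmic is $\Theta(\log n)$.
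\end{abstract}

\section{Introduction}

Row-action solvers are used in tomography, signal processing, and regression because they handle one equation at a time. Their weakness is ill-conditioning. Consider a consistent linear system
\begin{equation}\label{eq:clean}
Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ has rank $r\ge1$, and let $\xs=A^\dagger b$. For a noisy version $\tA=A+E$ of the matrix, the \emph{randomized Kaczmarz algorithm} (RK) \cite{Kac,SV} applied to $\tA x\approx b$ is the iteration
\begin{equation}\label{eq:rk}
x_{k+1}=x_k+\frac{b_{i(k)}-\tilde a_{i(k)}^\top x_k}{\|\tilde a_{i(k)}\|^2}\,\tilde a_{i(k)} .
\end{equation}
Here $\tilde a_i^\top$ is row $i$ of $\tA$, and the indices are independent, with $i$ drawn with probability $\|\tilde a_i\|^2/\|\tA\|_F^2$.

Without noise, the error decays like $(1-1/R)^k$, where $R=\|A^\dagger\|^2\|A\|_F^2$. Bergou, Boucherouite, Dutta, Li, and Ma \cite{BBDLM} showed that with noise the rate is governed by $\tilde R=\|\tA^\dagger\|^2\|\tA\|_F^2$, down to an error floor called the \emph{convergence horizon}. Since $\tilde R$ can be much smaller than $R$, they proposed to inject noise deliberately and to switch back to \eqref{eq:clean} later \cite[Section 3.1]{BBDLM}. They illustrated the idea with an \emph{additive preconditioner} that raises the smallest singular value of $A$. Unlike an ordinary preconditioner, it comes with no transformation of $b$ and no change of variables, so it changes the solution. We ask how large a speed-up is possible in this way.

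A \emph{$p$-phase schedule} consists of nonzero matrices $\tA_1,\dots,\tA_p\in\R^{m\times n}$ and integers $k_1,\dots,k_p\ge0$. Starting from $x_0=0$, it takes $k_1$ steps of \eqref{eq:rk} with $\tA_1$, then $k_2$ steps with $\tA_2$, and so on. Its \emph{length} is $K=\sum_jk_j$. It has \emph{accuracy} $\tau$ if
\begin{equation}\label{eq:acc}
\E\|x_K-\xs\|^2\le\tau\|\xs\|^2\qquad\text{for all }b\in\range(A).
\end{equation}
The schedule may depend on $A$ and $\tau$. It may not depend on $b$, since the answer could then be written into the noise. We denote by $K_p(A,\tau)$ the least length of a $p$-phase schedule with accuracy $\tau$. The proposal of \cite{BBDLM} is the case $p=2$, $\tA_2=A$, which we call a \emph{switch-back schedule}.

\subsection{Contributions and organization}
Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:switch} treats switch-back schedules. Section~\ref{sec:main} treats general schedules and contains the main results. Section~\ref{sec:num} works out an example. We prove the following; see also Table~\ref{tab:summary}.
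\begin{itemize}
\item Noise that does not reduce $\|A\|_F$ leaves the iteration count at order $R$ or more (Proposition~\ref{prop:energy}). Lowering the \emph{large} singular values and then switching back gives a quadratic speed-up at fixed accuracy. In the worst case, no switch-back schedule does better (Theorem~\ref{thm:switch}).
\item With $p$ phases, RK converges with no horizon and with $R^{1/p}$ in place of $R$ (Theorem~\ref{thm:upper}). For $n\ge8^p$, the exponent $1/p$ is optimal among all schedules, including those with inconsistent phases or unbounded noise (Theorem~\ref{thm:lower}).
\item With $O(\log r)$ phases, every system is solved in $r$ times a logarithmic number of iterations (Theorem~\ref{thm:log}). Order $\log r$ phases are necessary for this (Corollary~\ref{cor:main}).
\end{itemize}
Like the example in \cite{BBDLM}, our perturbations are computed from a factorization of $A$. The theorems count RK iterations, and we do not claim a solver with smaller total running time.

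\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Noise & Upper bound & Lower bound & Reference\\
\midrule
None & $R\log(1/\tau)$ & & \cite{SV}\\
Any, with $\|\tA_j\|_F\ge\|A\|_F$ & & $R$ & Proposition~\ref{prop:energy}\\
Best switch-back schedule & $r\sqrt{R/\tau}\,\log(r/\tau)$ & $\sqrt{R/\tau}$ & Theorem~\ref{thm:switch}\\
Best $p$-phase schedule & $p\,r^2(\mu R)^{1/p}\log(p\mu R/\tau)$ & $c_nR^{1/p}\log(1/\tau)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
$4\lceil\log_2r\rceil+1$ phases & $r\log(\mu R/\tau)$ & & Theorem~\ref{thm:log}\\
\bottomrule
\end{tabular}
\caption{Iterations needed for accuracy $\tau\le1/4$, up to absolute constants. The parameter $\mu\le m$ is defined in \eqref{eq:mu}. The first lower bound holds for every $A$. The other two are worst-case bounds, for $\tau\ge2/R$ and for $\tau\le R^{-3}$, $n\ge8^p$, respectively.}
\label{tab:summary}
\end{table}

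\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_{L^2}=(\E\|z\|^2)^{1/2}$ for a random vector $z$. A matrix $B$ has row space $\row(B)$, pseudoinverse $B^\dagger$, and singular values $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, continued by zeros. The least nonzero one is $\sigma_{\min}(B)$. We put $R(B)=\|B^\dagger\|^2\|B\|_F^2\ge\operatorname{rank}(B)$. The matrix $B_S$ is $B$ with the rows outside the index set $S$ replaced by zero; RK never samples such rows. Finally, $[d]=\{1,\dots,d\}$, and
\begin{equation}\label{eq:mu}
\mu=m\max_i\|a_i\|^2/\|A\|_F^2\in[1,m],
\end{equation}
so that $\mu=1$ when the rows $a_i^\top$ of $A$ have equal norms.

\subsection{Brief literature review}\label{sec:lit}
Needell \cite{Nee} and Zouzias and Freris \cite{ZF} bounded the horizon caused by noise in $b$. Noise in both $A$ and $b$ was analyzed in \cite{BBDLM}. Its authors later allowed arbitrary starting and reference points \cite{BBDLM2}, and Gan and Wu \cite{GW} covered the block, extended, and sketch-and-project variants. These bounds concern one fixed noisy system. It is observed in \cite{BBDLM2} that the horizon vanishes for special combinations of noise and right-hand side. We are not aware of earlier work that optimizes the noise, or that cancels the horizon for all $b$ by changing the noise.

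Other remedies for ill-conditioning modify the iteration or pass to an equivalent system. Momentum replaces $R$ by $\sqrt{mR}$ \cite{LS,LW}. Block updates \cite{DNRY} and subspace constraints \cite{LR,SQHX} reduce the effect of large singular values, and Ke and Luo \cite{KL} treat nearly singular systems by kernel augmentation. Sketched preconditioners for RK appear in \cite{KO}, and capping the large singular values is a known way to precondition stochastic solvers \cite{MNSUW}. In the additive preconditioning of Pan et al.\ \cite{Pan}, the perturbation is undone by the Sherman--Morrison--Woodbury formula. In our setting, the only way to undo it is to take further steps of \eqref{eq:rk}. Our constructions borrow two classical tools, maximum-volume row selection \cite{GE} and the isometric dilation of a contraction \cite{Hal}.

\section{Switch-Back Analysis}\label{sec:switch}
In this section we find the best possible form of the scheme in \cite{BBDLM}. For a nonzero matrix $B$, let $T_k$ be the product of $k$ independent projectors $I-\hat b\hat b^\top$, where $\hat b^\top$ is a normalized row of $B$ drawn as in RK. If $y$ satisfies all equations that can be sampled, then $k$ steps of RK with $B$ multiply the error $x-y$ by $T_k$. We recall the basic estimate.

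\begin{theorem}[\cite{SV,ZF}]\label{thm:sv}
For $z\in\row(B)$, we have $\E\|T_kz\|^2\le(1-1/R(B))^k\|z\|^2$.
\end{theorem}

We first show that a small $\tilde R$ is not enough for a speed-up.

\begin{proposition}\label{prop:energy}
Every schedule satisfies
\begin{equation}\label{eq:energy}
\E\|x_K\|^2\le\|b\|^2\sum_j k_j/\|\tA_j\|_F^2 .
\end{equation}
If it has accuracy $\tau<1$ and $\|\tA_j\|_F\ge\|A\|_F$ for all $j$, then $K\ge(1-\sqrt\tau)^2R$.
\end{proposition}

\begin{proof}
The step \eqref{eq:rk} replaces the component of $x_k$ along $\tilde a_i$ by $b_i\tilde a_i/\|\tilde a_i\|^2$. Hence $\|x_{k+1}\|^2\le\|x_k\|^2+b_i^2/\|\tilde a_i\|^2$. Taking expectations and summing gives \eqref{eq:energy}. Now let $\xs$ be a unit right singular vector for $\sigma_{\min}(A)$. Then $(1-\sqrt\tau)^2\le\E\|x_K\|^2\le K/R$.
\end{proof}

\begin{remark}
The proposition applies to the preconditioner in \cite{BBDLM}. It does not contradict the example given there, in which $\|x_0\|\approx10^3\|\xs\|$: that noise helps RK forget a poor starting point.
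\end{remark}

We therefore lower the large singular values instead. This creates a large error in the leading singular directions. After the switch, RK removes that error quickly, but its random steps move part of it into the slow directions. The next lemma bounds this effect. Its telescoping argument is known from bounds on the residual \cite{Evron,DD}, and we apply it to the transposed product.

\begin{lemma}\label{lem:leak}
If $B$ has rank $r$ and $k\ge1$, then $\E\|T_kB^\top w\|^2\le r\|B\|_F^2\|w\|^2/k$ for all $w\in\R^m$.
\end{lemma}

\begin{proof}
The sequence $g_k=\E\|T_kB^\top\|_F^2$ is nonincreasing. Since $T_k^\top$ and $T_k$ have the same distribution,
\[
g_k=\E\|BT_k\|_F^2=\|B\|_F^2\bigl(\E\|T_k\|_F^2-\E\|T_{k+1}\|_F^2\bigr).
\]
Each $T_k$ fixes $\ker B$, so $\|T_k\|_F^2\ge n-r$. Thus $kg_k\le\sum_{l\ge0}g_l\le r\|B\|_F^2$.
\end{proof}

\begin{theorem}\label{thm:switch}
Let $0<\tau\le1/4$.
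\begin{enumerate}
\item[(I)] Let $A=\sum_{i\le r}\sigma_iu_iv_i^\top$ be a singular value decomposition, and put
\[
\tA_1=\sum_{i\le r}\min(\sigma_i,t)\,u_iv_i^\top,\qquad t=\sigma_r(R/\tau)^{1/4}.
\]
There is a switch-back schedule with this $\tA_1$, accuracy $\tau$, and length
\[
K\le r\sqrt{R/\tau}\,\bigl(5+\log(4r/\tau)\bigr)+3 .
\]
\item[(II)] For every $R\ge2/\tau$, there is $A\in\R^{4\times3}$ with $R(A)=R$ for which every switch-back schedule with accuracy $\tau$ has $K\ge\sqrt{R/\tau}/216$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Take $\|\xs\|=1$. Put $\tilde\sigma_i=\min(\sigma_i,t)$ and $\Lambda=r\sqrt{R/\tau}\ge R(\tA_1)$. The first phase is consistent, with solution $\tilde x=\tA_1^\dagger b$. Since $t^2\ge\sigma_1\sigma_r$, we can write
\[
\tilde x=\tA_1^\top w,\quad \|w\|\le\max_i\frac{\sigma_i}{\tilde\sigma_i^2}\le\frac1{\sigma_r},
\qquad
\tilde x-\xs=A^\top w',\quad\|w'\|\le\max_i\Bigl(\frac1{\tilde\sigma_i}-\frac1{\sigma_i}\Bigr)\le\frac1t .
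\]
By Lemma~\ref{lem:leak}, $\lceil\Lambda\rceil$ steps give $\E\|x_k-\tilde x\|^2\le r$. By Theorem~\ref{thm:sv}, another $\lceil\Lambda\log(4r/\tau)\rceil$ steps reduce this to $\tau/4$. We then take $k_2=\lceil4\Lambda\rceil$ steps with $A$, so that
\[
x_K-\xs=T_{k_2}(x_{k_1}-\tilde x)+T_{k_2}A^\top w'.
\]
The first term has mean square at most $\tau/4$. By Lemma~\ref{lem:leak}, the second has mean square at most $r\|A\|_F^2/(t^2k_2)\le\tau/4$. The triangle inequality gives \eqref{eq:acc}.

(II) Let $0<\beta\le\sqrt\tau$ and $\alpha=(\beta\sqrt\tau)^{1/2}$, so that $\beta\le\alpha\le\sqrt\tau$. Let $A$ have the four rows $(1,\pm\alpha,\pm\beta)$. With $\nu=1+\alpha^2+\beta^2\le3/2$, we have $R(A)=\nu/\beta^2$, which takes every value in $[2/\tau,\infty)$ as $\beta$ varies. It suffices to show that $K\ge1/(176\beta\sqrt\tau)$, so we may assume that $k_2\le1/(4\alpha^2)$.

We first show that the second phase cannot repair a large error. Sign changes of the last two coordinates permute the rows of $A$, so $\E\,T_{k_2}^\top T_{k_2}$ is diagonal. In conditional expectation, a step multiplies each of these two coordinates by a factor of at least $1-\alpha^2$. Also, one step maps $e_1$ to a vector with second coordinate $\pm\alpha/\nu$. By Jensen's inequality, each diagonal entry is at least $(\alpha/\nu)^2(1-\alpha^2)^{2k_2}\ge\alpha^2/5$. Hence
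\[
\E\|x_{k_1}-\xs\|^2\le5\tau\|\xs\|^2/\alpha^2 .
\]

Take $\xs=e_1$, so that all $b_i=1$. If $k_1\ge1$, then $x_{k_1}$ satisfies the last sampled equation, and so $\|x_{k_1}\|\ge1/\|\tA_1\|_F$. It follows that
\[
\|\tA_1\|_F^{-2}\le\bigl(1+\sqrt{5\tau}/\alpha\bigr)^2\le11\tau/\alpha^2 .
\]
The same bound holds for $\|A\|_F^{-2}\le1/4$. Now take $\xs=e_3$, so that $\|b\|^2=4\beta^2$. By \eqref{eq:acc} and \eqref{eq:energy},
\[
1/4\le\E\|x_K\|^2\le44K\beta^2\tau/\alpha^2=44K\beta\sqrt\tau .\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}
Theorem~\ref{thm:switch} shows two limits of switching back: (\emph{i}) the exponent of $R$ cannot fall below $1/2$, and (\emph{ii}) the gain shrinks with $\tau$ and is at most logarithmic once $\tau\approx1/R$. \emph{Can further noise repair the damage better than the exact system does?} It can, and both limits disappear. We construct such schedules, prove that they are optimal, and then let the number of phases grow with the dimension.

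We call a phase \emph{consistent} if $\tA_jy=b$ is solvable once the equations with zero rows are discarded. The projection onto its solution set is
\[
\Phi_j(y)=(I-\tA_j^\dagger\tA_j)y+\tA_j^\dagger b .
\]
We define the \emph{ideal iterates} by $y_0=0$ and $y_j=\Phi_j(y_{j-1})$.

\begin{lemma}\label{lem:chain}
Suppose that all $p$ phases are consistent, $\|\tA_j^\dagger b\|\le M$, and $k_j\ge NR(\tA_j)$. Then $\|x_K-y_p\|_{L^2}\le p^2Me^{-N/2}$.
\end{lemma}

\begin{proof}
By induction, $\|y_j\|\le jM$ and $\|y_j-y_{j-1}\|\le jM$. If phase $j$ starts at $x$ and ends at $x'$, then
\[
x'-y_j=T_{k_j}(x-y_{j-1})+T_{k_j}(y_{j-1}-y_j).
\]
The first term has norm at most $\|x-y_{j-1}\|$. Since $y_{j-1}-y_j\in\row(\tA_j)$, Theorem~\ref{thm:sv} bounds the $L^2$ norm of the second by $pMe^{-N/2}$. Summing over $j$ proves the claim.
\end{proof}

The next lemma replaces a matrix by a better conditioned one, in such a way that the resulting error lies in the span of a well-separated set of the original rows. A later phase that uses only those rows can remove this error without disturbing any other direction.

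\begin{lemma}\label{lem:split}
Let $B\ne0$ have rank at most $r$ and at most $\ell$ nonzero rows, and let $\Lambda>0$. There exist a set $S$ of linearly independent rows of $B$, possibly empty, and a matrix $\tilde B$ with the same range and row space as $B$, such that
\begin{enumerate}
\item[(I)] $\|B_S^\dagger\|^2\le r\ell\|B^\dagger\|^2/\Lambda$;
\item[(II)] $\|\tilde B\|\le\|B\|$, $\|\tilde B^\dagger\|\le\|B^\dagger\|$, and $R(\tilde B)\le\Lambda+|S|$;
\item[(III)] if $\tilde By=Bx$ and $y-x\in\row(B)$, then $y-x\in\row(B_S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_{\min}(B)$ and $t=\sigma\sqrt{\Lambda/\ell}$. Let $\operatorname{vol}(S)$ be the $|S|$-dimensional volume spanned by the rows in $S$, with $\operatorname{vol}(\emptyset)=1$. Choose $S$ to maximize $t^{-|S|}\operatorname{vol}(S)$. The maximum is positive, so these rows are independent. Let $\mathcal Z=\row(B_S)$, and let $\Pi$ be the orthogonal projector onto $\mathcal Z^\perp$.

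Removing a row does not increase the objective, so each row in $S$ is at distance at least $t$ from the span of the others. The reciprocals of these distances are the norms of the nonzero columns of $B_S^\dagger$. Thus $\|B_S^\dagger\|_F^2\le r/t^2$, which gives (I). Adding a row does not increase the objective either, so every row of $B$ is within distance $t$ of $\mathcal Z$. Thus $\|B\Pi\|_F^2\le\Lambda\sigma^2$.

Let $Q$ be the orthogonal projector of $\R^m$ onto $(B\mathcal Z)^\perp$. Let $J$ map $\mathcal Z$ isometrically onto $B\mathcal Z$ and vanish on $\mathcal Z^\perp$. Define
\[
\tilde B=QB+\sigma J .
\]
As $QB=QB\Pi$, the two summands have orthogonal ranges and orthogonal row spaces. For $v\in\row(B)\cap\mathcal Z^\perp$,
\begin{equation}\label{eq:QB}
\|QBv\|=\min_{z\in\mathcal Z}\|B(v+z)\|\ge\sigma\|v\| .
\end{equation}
Hence $\tilde B$ has the same kernel as $B$, and its nonzero singular values lie in $[\sigma,\|B\|]$. Its range is contained in $\range(B)$, and so equals it. Moreover, $\|\tilde B\|_F^2\le(\Lambda+|S|)\sigma^2$, which gives (II). Finally, multiplying $\tilde By=Bx$ by $Q$ gives $QB(y-x)=0$, and \eqref{eq:QB} gives (III).
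\end{proof}

\begin{theorem}\label{thm:upper}
For every $A$ and $p\ge1$, there is a list of at most $p$ matrices $\tA_j$, with $\|\tA_j\|\le\|A\|$, that has the following property. For every $b\in\range(A)$ and $k\ge0$, taking $k$ steps with each matrix in turn gives
\[
\E\|x_K-\xs\|^2\le p^4\mu R\,\exp\Bigl(-\frac{k}{2r^2(\mu R)^{1/p}}\Bigr)\|\xs\|^2 .
\]
\end{theorem}

\begin{proof}
Put $\Lambda=r^2(\mu R)^{1/p}$ and $B_1=A$. For $j<p$, apply Lemma~\ref{lem:split} to $B_j$, and set $\tA_j=\tilde B_j$ and $B_{j+1}=(B_j)_S$. If $S$ is empty, end the list at $\tA_j$. If $j=p$ is reached, set $\tA_p=B_p$ and $B_{p+1}=0$.

For $j\ge2$, the matrix $B_j$ consists of at most $r$ rows of $A$, so $\|B_j\|_F^2\le r\mu\|A\|_F^2/m$. Using (I) once with $\ell=m$ and then with $\ell=r$, we obtain
\[
R(B_j)\le\mu R\,(r^2/\Lambda)^{j-1}=(\mu R)^{1-(j-1)/p}.
\]
Together with (II), this gives $R(\tA_j)\le2\Lambda$ for every phase.

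Since $\tA_j$ and $B_j$ have the same range, they have the same zero rows, and $b$ agrees with $B_j\xs$ on the other rows. Hence phase $j$ is consistent, $\tA_jy_j=B_j\xs$, and
\[
\|\tA_j^\dagger b\|=\|\tA_j^\dagger B_j\xs\|\le\|B_j^\dagger\|\,\|B_j\|\,\|\xs\|\le\sqrt{\mu R}\,\|\xs\| .
\]

We claim that $y_j-\xs\in\row(B_{j+1})$. This is true for $j=0$. If it is true for $j-1$, then $y_j-\xs\in\row(B_j)$, because $y_j-y_{j-1}\in\row(\tA_j)=\row(B_j)$. The claim follows from (III) if $j<p$, and from $B_p(y_p-\xs)=0$ if $j=p$. Thus the last ideal iterate is $\xs$, and Lemma~\ref{lem:chain} with $N=k/(2\Lambda)$ completes the proof.
\end{proof}

\begin{remark}
The matrices do not depend on $k$, so the schedule has no horizon. In its dependence on $R$, the iteration count matches that of RK with momentum \cite{LS,LW} when $p=2$, up to the logarithm, and is smaller when $p\ge3$.
\end{remark}

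\subsection{Optimality of the exponent}
A general schedule has much more freedom than we have used. Its phases may be inconsistent, may stop before converging, and may produce huge iterates that later cancel. Its matrices may also change with the target accuracy. None of this improves the exponent.

\begin{theorem}\label{thm:lower}
Let $p\ge1$ and $n\ge8^p$. There are constants $C_n$ and $R_n$, depending only on $n$, such that for every $R\ge R_n$ there is a nonsingular $A\in\R^{n\times n}$ with $R(A)=R$ and the following property. Every $p$-phase schedule with length $K$ and accuracy $\tau$ satisfies
\[
\tau\ge\frac1{n^{p+1}R^2}\exp\Bigl(-\frac{C_nK}{R^{1/p}}\Bigr).
\]
\end{theorem}

The proof cannot rely on the mean alone: a single step with $\tA=A^{-\top}/\|A^{-1}\|_F^2$ already gives $\E x_1=\xs$. We use the variance of the last step of each phase, and work backwards in time.

Let $A$ be square and nonsingular. The sampled indices do not depend on $b$, so $x_k=Y_k\xs$, where
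\begin{equation}\label{eq:Y}
Y_0=0,\qquad Y_{k+1}=Y_k+\frac{\tilde a_{i}(a_{i}^\top-\tilde a_{i}^\top Y_k)}{\|\tilde a_{i}\|^2},\qquad i=i(k).
\end{equation}
We call a random matrix $Y$ \emph{$(d,\varepsilon)$-correct} if there is a deterministic subspace $\mathcal W$ with $\dim\mathcal W<d$ such that $\E\|P(Y-I)\|_F^2\le\varepsilon^2$, where $P$ is the orthogonal projector onto $\mathcal W^\perp$. The next lemma says that, in the presence of a spectral gap, one phase can quickly reduce the number of incorrect directions by at most a constant factor.

\begin{lemma}\label{lem:back}
Let $d\ge1$ and $0<\theta\le1/10$, and suppose that
\begin{equation}\label{eq:gap}
\sigma_{d+2}(A)\le\theta\,\sigma_{d+1}(A_S)\qquad\text{whenever }|S|>d .
\end{equation}
Let a phase of $k$ steps, with any matrix $\tA\neq0$, start at $Y$ and end at $Y'$. If $Y'$ is $(d,\varepsilon)$-correct and $\varepsilon\le\theta^2$, then $Y$ is $(8d,\varepsilon')$-correct with $\varepsilon'=\sqrt n\,\theta^{-2}e^{75\theta^2k}\varepsilon$.
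\end{lemma}

\begin{proof}
We may assume that $k\ge1$. Put $\phi=\|\tA\|_F$, $H=\tA^\top\tA/\phi^2$, and $\hat a_i=\tilde a_i/\|\tilde a_i\|$. The index $i$ runs over the nonzero rows of $\tA$.

\emph{Step 1: the last iteration constrains the rows.}
Let $\mathcal W$ and $P$ be as in the definition, for $Y'$. The matrix before the last iteration has a realization $Z$ for which the conditional expectation of $\|P(Y'-I)\|_F^2$ is at most $\varepsilon^2$. That is,
\begin{equation}\label{eq:last}
\sum_i\frac{\|\tilde a_i\|^2}{\phi^2}\,
\Bigl\|P(Z-I)+\frac{P\hat a_i\,(a_i^\top-\tilde a_i^\top Z)}{\|\tilde a_i\|}\Bigr\|_F^2\le\varepsilon^2 .
\end{equation}
Fix $Z$. For some $i_0$, the Frobenius norm in \eqref{eq:last} is at most $\varepsilon$. Enlarge $\mathcal W$ by $\hat a_{i_0}$, and change $P$ accordingly. Now $\dim\mathcal W\le d$. Both \eqref{eq:last} and $\E\|P(Y'-I)\|_F^2\le\varepsilon^2$ still hold, and in addition $\|P(Z-I)\|_F\le\varepsilon$. The triangle inequality in \eqref{eq:last} gives
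\[
\sum_i\|P\hat a_i\|^2\,\|a_i-Z^\top\tilde a_i\|^2\le4\varepsilon^2\phi^2 .
\]
Define the deterministic matrices
\[
L=(I-P)(Z-I),\qquad \Delta=A-\tA(I+L)=(A-\tA Z)+\tA P(Z-I),
\]
and let $\delta_i^\top$ be row $i$ of $\Delta$. The range of $L$ lies in $\mathcal W$. Since $\|\tA P(Z-I)\|_F\le\varepsilon\phi$, we obtain
\begin{equation}\label{eq:rows}
\sum_i\|P\hat a_i\|^2\|\delta_i\|^2\le9\varepsilon^2\phi^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
\|P\tA^\top\Delta\|\le\sum_i\|\tilde a_i\|\,\|P\hat a_i\|\,\|\delta_i\|\le3\varepsilon\phi^2 .
\end{equation}

\emph{Step 2: at most $3d+1$ eigenvalues of $H$ exceed $36\theta^2$.}
We use Weyl's inequality $\sigma_{j+l-1}(B+C)\le\sigma_j(B)+\sigma_l(C)$. Let $S=\{i:\|P\hat a_i\|>\theta\}$. Then $\|\tA_{S^c}P\|_F\le\theta\phi$, and $I-P$ has rank at most $d$, so
\[
\sigma_{d+1}(\tA_{S^c})\le\theta\phi .
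\]
By \eqref{eq:rows} and $\varepsilon\le\theta^2$, we have $\|\Delta_S\|\le3\theta\phi$. Also, $A_S=\tA_S+\Delta_S+\tA_SL$, where the last term has rank at most $d$. This identity first gives $\sigma_{d+1}(A_S)\le\|\tA_S+\Delta_S\|\le2\phi$. If $|S|>d$, the same identity and \eqref{eq:gap} then give
\[
\sigma_{2d+2}(\tA_S)\le\sigma_{d+2}(A_S)+\|\Delta_S\|\le\sigma_{d+2}(A)+3\theta\phi\le5\theta\phi .
\]
If $|S|\le d$, then $\sigma_{2d+2}(\tA_S)=0$. In both cases, $\tA=\tA_S+\tA_{S^c}$ satisfies $\sigma_{3d+2}(\tA)\le6\theta\phi$.

\emph{Step 3: the slow directions were already correct.}
Put $\bar T=(I-H)^k$ and $\Gamma=\sum_{l=0}^{k-1}(I-H)^l$. In conditional expectation, one step of \eqref{eq:Y} maps $I+L+X$ to $I+L+(I-H)X+\tA^\top\Delta/\phi^2$. Therefore
\begin{equation}\label{eq:mean}
\E[Y'\mid Y]-I-L=\bar T(Y-I-L)+\Gamma\tA^\top\Delta/\phi^2 .
\end{equation}
Consider the span of the eigenvectors of $H$ with eigenvalues at most $36\theta^2$. Let $\mathcal V$ be the subspace of those $w$ in this span for which $w$, $\bar Tw$, and $\Gamma w$ are all orthogonal to $\mathcal W$. By Step 2, $\mathcal V$ has codimension at most $6d+1$ in $\R^n$. For $w\in\mathcal V$, multiply \eqref{eq:mean} on the left by $w^\top$. Both terms in which $L$ appears explicitly vanish, leaving
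\[
(\bar Tw)^\top(Y-I)=w^\top P\,\E[Y'-I\mid Y]-(\Gamma w)^\top P\tA^\top\Delta/\phi^2 .
\]
By Jensen's inequality, \eqref{eq:drift}, and $\|\Gamma\|\le k$, the $L^2$ norm of the right side is at most
\[
(1+3k)\,\varepsilon\|w\|\le\theta^{-2}e^{3\theta^2k}\varepsilon\|w\| .
\]
On the other hand, $\|\bar Tw\|\ge(1-36\theta^2)^k\|w\|\ge e^{-72\theta^2k}\|w\|$. So $\bar T\mathcal V$ has codimension at most $6d+1<8d$, and every unit vector $v\in\bar T\mathcal V$ satisfies $\|(Y-I)^\top v\|_{L^2}\le\varepsilon'/\sqrt n$. Summing the squares over an orthonormal basis of $\bar T\mathcal V$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a matrix with one spectral gap for each phase. Let $G$ be the Vandermonde matrix $(i^{\,l-1})_{i,l\in[n]}$, scaled so that $\|G\|=1$. For each $l\in[n]$, any $l$ rows and the first $l$ columns of $G$ form a nonsingular matrix. Let $\gamma\in(0,1]$ be the least singular value among all these matrices. It depends only on $n$.

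Let $0<\theta\le1/10$ and $D=\{1,8,\dots,8^{p-1}\}$. Define $s_1=1$, put $s_{d+2}=\gamma\theta s_{d+1}$ for $d\in D$, and put $s_{l+1}=s_l$ at all other indices. Let
\[
A=G\diag(s_1,\dots,s_n).
\]
Then $\gamma s_l\le\sigma_l(A)\le s_l$, and $\sigma_{d+1}(A_S)\ge\gamma s_{d+1}$ whenever $|S|>d$. Thus \eqref{eq:gap} holds for every $d\in D$. Since $s_n=(\gamma\theta)^p$,
\begin{equation}\label{eq:Rtheta}
\theta^{-2}\le R(A)^{1/p}\le n\gamma^{-4}\theta^{-2}.
\end{equation}
By continuity in $\theta$, every sufficiently large $R$ occurs as $R(A)$.

Given a schedule, let $\varepsilon_0^2=\E\|Y_K-I\|_F^2\le n\tau$, so that $Y_K$ is $(1,\varepsilon_0)$-correct. For $0\le q<p$, put
\[
\varepsilon_{q+1}=\sqrt n\,\theta^{-2}\exp(75\theta^2k_{p-q})\,\varepsilon_q .
\]
Suppose that $\varepsilon_p<1$. Then $\varepsilon_q\le\theta^2$ for all $q<p$, and we can apply Lemma~\ref{lem:back} to the phases in reverse order, with $d=1,8,\dots,8^{p-1}$. It follows that $Y_0=0$ is $(8^p,\varepsilon_p)$-correct. This is impossible, because the corresponding projector $P$ is nonzero when $n\ge8^p$, and so $\|P\|_F\ge1$. Hence
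\[
1\le\varepsilon_p^2\le n^{p+1}\theta^{-4p}e^{150\theta^2K}\,\tau .
\]
By \eqref{eq:Rtheta}, this proves the theorem with $C_n=150n\gamma^{-4}$.
\end{proof}

\begin{remark}
The proof bounds $\E\|Y_K-I\|_F^2$ from below, so it also covers random noise matrices drawn before the run. A nonzero starting point, or additive noise in the right-hand side chosen independently of $b$, adds to $x_K$ a term that does not depend on $b$. Letting $\|b\|\to\infty$ shows that this cannot improve the accuracy. Thus the lower bound also holds for doubly-noisy phases.
\end{remark}

\subsection{Removing the condition number}
Theorem~\ref{thm:lower} requires a dimension that is exponential in $p$. This is necessary. The coordinates that have not yet been solved can serve as work space, and this lets us halve their number in four phases.

\begin{theorem}\label{thm:log}
There is an absolute constant $C$ such that, for every $A$, every $0<\tau\le1/2$, and $p=4\lceil\log_2r\rceil+1$,
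\[
K_p(A,\tau)\le C\,r\log(\mu R/\tau).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split} to $A$ with $\Lambda=1/2$. By (II), $r\le|S|+1/2$, so $|S|=r$. By (I), $R(A_S)\le2r^2\mu R$. Renumber the equations so that $S=[r]$, and rescale the system so that $\sigma_{\min}(A_S)=1$. Take $\|\xs\|=1$, and put
\[
\beta=\|A_S\|\in\bigl[1,r\sqrt{2\mu R}\,\bigr],\qquad \eta^2=\frac{\sqrt\tau}{4p\beta},\qquad q=\lceil\log_2r\rceil .
\]
Let $P_d$ be the orthogonal projector onto $\mathcal Z_d=\operatorname{span}(a_1,\dots,a_d)$. Then $P_d\xs=A_{[d]}^\dagger b$ and $\|A_{[d]}^\dagger\|\le1$. We steer the ideal iterates close to the points $(I-P_d)\xs$, starting from $(I-P_r)\xs=0$.

\emph{One halving.} Let $d\ge2$ and $d'=\lceil d/2\rceil$. Splitting the columns of $(P_d-P_{d'})A_{[d]}^\dagger$, we write
\begin{equation}\label{eq:halve}
(P_d-P_{d'})\xs=C_1b^{(1)}+C_2b^{(2)},
\end{equation}
where $b^{(1)}=(b_1,\dots,b_{d'})^\top$ and $b^{(2)}=(b_{d'+1},\dots,b_d)^\top$. Here $\|b^{(l)}\|\le\beta$, $\|C_l\|\le1$, and $P_{d'}C_l=0$. Each $b^{(l)}$ has at most $d'$ entries, so there is a matrix $J_l$ of the same size as $C_l$ with orthonormal columns in $\mathcal Z_{d'}$. In particular, $J_1J_1^\top=P_{d'}$. The dilation
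\[
W_l=\eta C_l+J_l(I-\eta^2C_l^\top C_l)^{1/2}
\]
also has orthonormal columns.

For $l=1$ and then $l=2$, we run a pair of phases. The first matrix has $\eta W_l^\top$ in the rows corresponding to $b^{(l)}$. The second has $\eta^{-2}J_1^\top$ in the rows $[d']$. All other rows are zero. These phases are consistent, and their projections are
\[
y\mapsto(I-W_lW_l^\top)y+\eta^{-1}W_lb^{(l)}\qquad\text{and}\qquad y\mapsto(I-P_{d'})y+\eta^2J_1b^{(1)} .
\]
Since $(I-P_{d'})W_l=\eta C_l$, their composition sends a point $y\perp\mathcal Z_{d'}$ to
\begin{equation}\label{eq:pair}
y+C_lb^{(l)}+\eta^2\bigl(J_1b^{(1)}-C_lC_l^\top y\bigr).
\end{equation}
We use \eqref{eq:pair} at $y=(I-P_d)\xs$ for $l=1$, and at $y=(I-P_d)\xs+C_1b^{(1)}$ for $l=2$. Both points have norm at most $2\beta$, so the last term has norm at most $3\eta^2\beta$. Projections are nonexpansive. Hence, by \eqref{eq:halve}, the four phases send a point within distance $\rho$ of $(I-P_d)\xs$ to a point within distance $\rho+6\eta^2\beta$ of $(I-P_{d'})\xs$.

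\emph{The whole schedule.} After $q$ halvings, $d=1$. The last phase uses $A_{[1]}$, whose projection sends $(I-P_1)\xs$ to $\xs$. Thus
\[
\|y_p-\xs\|\le6q\eta^2\beta\le\sqrt\tau/2 .
\]
In every phase, the nonzero rows are orthogonal and have equal norms, so $R(\tA_j)$ is their number. In halving number $h$, this number is at most $2^{q-h}$. Therefore $\sum_jR(\tA_j)\le4\cdot2^q\le8r$. Apply Lemma~\ref{lem:chain} with
\[
M=\beta/\eta,\qquad N=\bigl\lceil\log(16p^5\beta^3\tau^{-3/2})\bigr\rceil,\qquad k_j=NR(\tA_j).
\]
It gives $\|x_K-y_p\|_{L^2}\le\sqrt\tau/2$, so the schedule has accuracy $\tau$ and length at most $8rN$. Since $p\le5r\le5R$, we have $N=O(\log(\mu R/\tau))$.
\end{proof}

Together, the three theorems answer the question posed in the introduction.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(I)] Let $n\ge8^p$. For all sufficiently large $R$ and all $\tau\le R^{-3}$,
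\[
\sup\bigl\{K_p(A,\tau):A\in\R^{n\times n},\ R(A)=R\bigr\}=\Theta\bigl(R^{1/p}\log(1/\tau)\bigr),
\]
with constants depending only on $n$.
\item[(II)] Let $p^*(n)$ be the least $p$ for which $K_p(A,\tau)/\log(R(A)/\tau)$ is bounded over all nonzero $A\in\R^{n\times n}$ and all $\tau\le1/2$. Then
\[
\tfrac13\log_2n<p^*(n)\le4\lceil\log_2n\rceil+1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:log}, since $r,\mu\le n$. If $R\ge n^{2p+2}$ and $\tau\le R^{-3}$, then $n^{p+1}R^2\le\tau^{-5/6}$. Theorem~\ref{thm:lower} then gives $K\ge R^{1/p}\log(1/\tau)/(6C_n)$, which proves (I). Taking $\tau=R^{-3}$ and $R\to\infty$ rules out every $p$ with $8^p\le n$ in (II).
\end{proof}

\begin{remark}
We have not determined the optimal dimension factors, or the constant in front of $\log n$ in (II). Theorem~\ref{thm:lower} gives no information when $\tau\ge R^{-2}$. In that range, the best exponent for general $p$-phase schedules remains open.
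\end{remark}

\section{Numerical Illustration}\label{sec:num}
The cancellation of the horizon can be seen in two dimensions, where the errors have closed forms and no simulation is needed. For $0<\delta<1$, let
\[
A=\begin{pmatrix}1&0\\1&\delta\end{pmatrix},\qquad
\tA_1=\frac\delta2\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
\tA_2=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]

\paragraph{Noiseless RK} Here $R\ge4/\delta^2$. If $\xs$ is the last right singular vector, then $\E x_K-\xs=-(1-1/R)^K\xs$. Accuracy $\tau$ therefore requires $K\ge\frac12(R-1)\log(1/\tau)$.

\paragraph{Two noisy phases} The rows of $\tA_1$ are orthogonal. Once both have been sampled, the iterate is $\delta^{-1}(b_1+b_2,\ b_2-b_1)^\top$. Its first coordinate can be far from the truth, but its second coordinate is exact. One step with $\tA_2$ then gives $\xs$. If only one row is sampled in the first phase, the final error has size $|b_2|/\delta$ or $|b_1|/\delta$, each with probability $2^{-k_1}$. So for $k_1\ge1$ and $k_2=1$,
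\[
\E\|x_K-\xs\|^2=2^{-k_1}\|b\|^2/\delta^2\le2^{-k_1}(2+\delta^2)\|\xs\|^2/\delta^2 .
\]
Table~\ref{tab:example} evaluates these formulas.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$\delta$ & $R$ (approx.) & Noiseless RK, at least & Two noisy phases, at most\\
\midrule
$10^{-1}$ & $4\times10^{2}$ & $5.5\times10^{3}$ & $49$\\
$10^{-3}$ & $4\times10^{6}$ & $5.5\times10^{7}$ & $62$\\
$10^{-5}$ & $4\times10^{10}$ & $5.5\times10^{11}$ & $76$\\
\bottomrule
\end{tabular}
\caption{Iterations needed for accuracy $\tau=10^{-12}$ in exact arithmetic.}
\label{tab:example}
\end{table}

\end{document}
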